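# A logarithmic free-energy price for avoiding integrated information in generic permutation worlds

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Expected free energy does not determine the system integrated information $\varphi_s$ of revised integrated information theory (IIT). We ask whether making free energy small can nevertheless force $\varphi_s$ to be positive. A world with $2^n$ states is moved by $d$ permutations, and an agent sees its initial state and then only which permutation is applied. The agent has $m\ge n$ binary units, arbitrary Boolean gates, an arbitrary internal code, and a common noise level. Its variational free energy $F$ is evaluated at its actual state under a uniform state prior. We assume that the environment records the previous step, which fixes IIT's background conditions, and that tied cause states are resolved in favor of the larger $\varphi_s$. For almost every world and every such agent, we prove $\mathbb E F\ge n+u\log_2\min\{n,d\}-O(1)$. Here $n$ is the infimum of $F$, and $u$ is the probability that no subsystem of at least $m/5$ units has $\varphi_s>0$ at a given intermediate time. A Hamming code and a cue buffer show that the bound is sharp up to an additive constant as $u\to1$. For $d\ge2^n$, an agent with $\log_2n-\omega(1)$ spare units must, with high probability, either be integrated or lose a constant fraction of the $n$ bits. For $d\ge4^n$, gates that minimize the noiseless free energy give, with high probability at low noise, a whole-system $\varphi_s$ that is an explicit function of expected free energy.

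KEYWORDS: Integrated information theory; Free energy principle; Active inference; Unfolding argument; Error-correcting codes

## I. INTRODUCTION

Integrated information theory (IIT) ties consciousness to the irreducibility of a system's causal structure [1–3]. The free-energy principle (FEP) ties adaptive behavior to the minimization of variational free energy [4]. A recurring proposal is that the second produces the first, so that minimizing free energy might maximize integration [5]. A related argument within IIT holds that integration evolves because a system with few units cannot otherwise match a complex environment [6,7].

The evidence for these proposals is mainly numerical. Integration grows with task complexity in evolved agents [6] and fluctuates with surprisal [8]. Langer et al. found that several integration measures correlate with free energy in agents of two to four units, although the correlation of $\varphi_s$ with surprisal was near zero [9]. Kearney has proposed a link through maximum caliber [10].

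The rigorous results mostly separate function from integration. Tanabe constructed noisy permutation networks with equal expected free energy and different $\varphi_s$ [11]. Unfolding [12] and relabeling of states [13] can remove integration while preserving behavior. Portillo and Soler-Toscano proved existence results and size bounds for exact feedforward twins of noisy systems [14]. A lower bound for feedforward twins does not make integration necessary, because a recurrent network can also have $\varphi_s=0$. To our knowledge, no theorem has shown that low free energy forces $\varphi_s>0$ under every internal code.

We prove such a theorem by moving Tanabe's permutations from the wiring of the system to the states of its world. The agent's units have a common reliability, as in Ref. [11], but their gates are arbitrary. The agent must be large enough to hold the world state, its state prior is uniform, and the environment records the previous step. With the tie convention of Sec. II A, we obtain three results.

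First, in almost every world, an agent whose free energy is near the minimum contains, with high probability, an integrated subsystem with a fifth of its units (Theorem 1). Second, the free-energy price of avoiding such a subsystem is $\log_2\min\{n,d\}+O(1)$ bits, for a world of $n$ bits with $d$ cues (Theorem 2). Third, when $d\ge4^n$ and the noise is low, the functional relation excluded in Ref. [11] holds at most states of the agents with optimal gates (Theorem 3).

## II. THEORETICAL BACKGROUND

### A. Revised integrated information theory

We use the definitions of Refs. [2,3], with logarithms in base 2. Once its background has been accounted for, a subsystem $S$ in state $s$ has an effect kernel $p_e$ and a cause kernel $p_c$, each a product over units. Let $q_e$ and $q_c$ be their averages over a uniform input state. Let $\alpha(s')\propto p_c(s|s')$ be the posterior over past states. The specified effect $s_e$ and cause $s_c$ maximize, respectively,

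$$p_e(s'|s)\log\frac{p_e(s'|s)}{q_e(s')},\qquad \alpha(s')\log\frac{p_c(s|s')}{q_c(s)}.\tag{1}$$

The intrinsic information $ii$ is the least of these two maxima and the two differentiation terms $-\log p_e(s_e|s)$ and $-\log\alpha(s_c)$.

A directed partition $\theta$ divides $S$ into at least two blocks, each labeled $\leftarrow$, $\rightarrow$, or $\leftrightarrow$. It assigns a *cut set* $K_i$ to every unit $i$. In a $\leftarrow$ or $\leftrightarrow$ block $B$, the cut set is $S\setminus B$. In a $\rightarrow$ block, it is the union of the other blocks labeled $\rightarrow$ or $\leftrightarrow$. The partitioned kernels average the response of each unit $i$ uniformly over the states of $K_i$. The irreducibilities are

$$\varphi_e(\theta)=p_e(s_e|s)\log\frac{p_e(s_e|s)}{p_e^\theta(s_e|s)},\qquad \varphi_c(\theta)=\alpha(s_c)\log\frac{p_c(s|s_c)}{p_c^\theta(s|s_c)},\tag{2}$$

with negative values replaced by zero. The minimum-information partition (MIP) minimizes $\min\{\varphi_c,\varphi_e\}/\sum_i|K_i|$, and

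$$\varphi_s=\min\{\varphi_c(\theta_{\rm MIP}),\ \varphi_e(\theta_{\rm MIP}),\ ii\}.\tag{3}$$

A single unit has $\varphi_s=ii$. Following the principle of maximal existence [2], we resolve ties in Eq. (1) in favor of the larger $\varphi_s$.

### B. Variational free energy

Let $z\in\{\pm1\}^m$ be an agent's state and $x$ an observation. We take the generative model $2^{-m}P(x|z)$, with an arbitrary likelihood and a uniform prior. The same uniform distribution serves as IIT's reference over states. With the recognition density concentrated at the actual state, the variational free energy is

$$F=m+\ell,\qquad \ell=-\log P(x|z).\tag{4}$$

This is the usual sum of complexity and inaccuracy, in its description-length form [15].

## III. AGENTS IN PERMUTATION WORLDS

### A. Model definition

A *world* is a list of $d\ge2$ permutations $\pi_1,\dots,\pi_d$ of a set $\mathcal X$ with $N=2^n$ elements. In an episode of length $T\ge2$, the state $X_0$ and the *cues* $A_1,\dots,A_T$ are independent and uniform, and $X_t=\pi_{A_t}(X_{t-1})$.

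An *agent* has $m=n+r$ binary units, of which $r\ge0$ are spare. It consists of:

- an encoder, possibly random, that produces $Z_0\in\{\pm1\}^m$ from $X_0$;
- gate maps $f_a:\{\pm1\}^m\to\{\pm1\}^m$, one for each cue;
- a reliability $\eta\in(1/2,1)$;
- a likelihood $P(x|z)$.

All of these may depend on the world and on $T$. The state $Z_t$ is obtained from $f_{A_t}(Z_{t-1})$ by flipping each unit independently with probability $1-\eta$. At the end of the episode $X_T$ is observed, and Eq. (4) is evaluated at $(X_T,Z_T)$. Thus

$$F=n+r+\ell\ge n.\tag{5}$$

The value $n$ is the surprisal of $X_T$. An agent that copies the world's dynamics approaches it as $\eta\to1$. We require $m\ge n$ because an agent with no units would attain $F=n$ while tracking nothing.

A statement holds for *generic worlds* if it holds for all but a fraction $2^{-n}$ of the worlds with the given $n$ and $d$, whenever $n$ exceeds an absolute constant.

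### B. Background conditions

At time $t$, an input register holds $A_{t+1}$. We assume that the environment also holds a noiseless record of $(Z_{t-1},A_t)$, which no gate reads. IIT 4.0 infers the past background from the present state of the whole universe [2,3]. The record makes this inference exact, so the past background takes its actual value, as in IIT 3.0 [1].

The effect kernel of a subsystem $S$ therefore uses $f_{A_{t+1}}$, with the other units fixed at $Z_t$. Its cause kernel uses $f_{A_t}$, with the other units fixed at $Z_{t-1}$. For $1\le t\le T-1$, define the event

$$I_t=\{\text{some subsystem of at least } m/5 \text{ of the agent's units has }\varphi_s>0\text{ at time }t\}.$$

## IV. CAUSAL CYCLES AND POSITIVE INTEGRATION

### A. Irreducibility across a partition

Put $\varepsilon=(1-\eta)/\eta$ and $\rho=1-\varepsilon$. With its background fixed, a subsystem has a gate map $g$ and the kernel $p(s'|s)=\eta^{|S|}\varepsilon^{\operatorname{dist}(s',g(s))}$, where $\operatorname{dist}$ is Hamming distance.

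Among the states that agree with $s$ outside $K$, let $\beta_i(K)$ be the fraction at which $g_i$ differs from $g_i(s)$. After a partition, unit $i$ takes the value $g_i(s)$ with probability $\eta[1-\rho\beta_i(K_i)]$. Hence

$$\log\frac{p(g(s)|s)}{p^\theta(g(s)|s)}=\Lambda(\theta):=-\sum_{i\in S}\log[1-\rho\beta_i(K_i)].\tag{6}$$

Every term of $\Lambda$ is nonnegative.

Write $z^j$ for $z$ with unit $j$ flipped. The *influence matrix* $D(f,z)$ has entry $D_{ji}=1$ if $f_i(z^j)\ne f_i(z)$, and $D_{ji}=0$ otherwise. It is the local interaction graph of Boolean-network theory [16]. Set

$$D^-=D(f_{A_t},Z_{t-1}),\qquad D^+=D(f_{A_{t+1}},Z_t),$$

and let $\circ$ denote the entrywise product.

**Lemma 1.** *Suppose that $|S|\ge2$, that no unit of $S$ was flipped at step $t$, and that the digraph $D^-\circ D^+$ restricted to $S$ is strongly connected. Then $S$ has $\varphi_s>0$ at time $t$.*

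*Proof.* On the effect side, let $y=g(s)$, and let $s'$ be at distance $k$ from $y$. Then $p_e(s'|s)=\varepsilon^kp_e(y|s)$. The triangle inequality gives $p_e(s'|v)\ge\varepsilon^kp_e(y|v)$ for every $v$, so $q_e(s')\ge\varepsilon^kq_e(y)$. The first expression in Eq. (1) at $s'$ is therefore at most $\varepsilon^k$ times its value at $y$. That value is positive because $g$ is not constant. Thus $s_e=y$.

On the cause side, the actual past state of $S$ has the largest possible likelihood $\eta^{|S|}$, and some other state has a smaller one. It therefore maximizes the second expression in Eq. (1), with a positive value. By the tie convention, it suffices to prove positivity for this cause state. Both differentiation terms are positive because the kernels have full support.

Every directed partition has a block $B$ with cut set $S\setminus B$. Any $\leftarrow$ or $\leftrightarrow$ block has this property, and if there is no such block, then every block has it. Strong connectivity supplies an edge $j\to i$ with $j\in S\setminus B$ and $i\in B$. Then $\beta_i(K_i)>0$ on both sides. Equation (6) makes $\varphi_c(\theta)$ and $\varphi_e(\theta)$ positive for every $\theta$. ∎

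### B. Counting cycles

Fix the constants

$$L=11,\qquad \delta=\frac{4^{-L}}{5L},\qquad \gamma=\frac\delta4,\qquad \kappa=\frac{\delta^2}{30}.$$

For a map $f$ and a state $z$, put $y=f(z)$ and $M_{ji}=f_i(z^j)$. Then $D=D(f,z)$ satisfies

$$D_{ji}=\tfrac12(1-M_{ji}y_i).\tag{7}$$

Given an $m\times m$ zero-one matrix $H$, define test vectors $\tau^{jke}\in\{0,\pm1\}^m$ by

$$\tau^{jke}_i=H_{ji}H_{ik}M_{ji}(M_{ik})^e,\qquad e\in\{0,1\}.\tag{8}$$

Call $(H,f,z)$ *biased* if at least $\delta m^2$ pairs $(j,k)$ satisfy $\max_e|\langle y,\tau^{jke}\rangle|\ge\delta m$. Each test involves only one row and one column of $M$. Let $J$ be the all-ones matrix.

**Lemma 2.** *If at most $\gamma m$ units were flipped at step $t$, and neither $(J,f_{A_t},Z_{t-1})$ nor $(D^-,f_{A_{t+1}},Z_t)$ is biased, then $I_t$ occurs.*

*Proof.* We use a telescoping count familiar from quasirandom graphs [17]. Let

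$$\operatorname{cyc}(H)=m^{-L}\operatorname{Tr}H^L=\mathbb E\prod_{l=1}^LH_{v_{l-1}v_l},$$

where $v_1,\dots,v_L$ are independent uniform units and $v_0=v_L$. We first show that an unbiased triple satisfies

$$|\operatorname{cyc}(H\circ D)-2^{-L}\operatorname{cyc}(H)|\le L\delta.\tag{9}$$

Replace the $L$ factors of $D$ by $1/2$, one at a time. At the $l$th replacement, write $(j,i,k)=(v_{l-1},v_l,v_{l+1})$. By Eq. (7), the change is the expectation of

$$\tfrac12M_{ji}y_i\,H_{ji}H_{ik}\,W$$

times a factor in $[0,1]$ that does not depend on the variable $v_l$. Here $W$ is either $1/2$ or $(1-M_{ik}y_k)/2$. Averaging over $i$ bounds the absolute value by $\max_e|\langle y,\tau^{jke}\rangle|/(2m)$. The indices $j$ and $k$ are independent and uniform, so the mean of this bound is at most $(\delta+\delta)/2$. This proves Eq. (9).

Two applications of Eq. (9) give $\operatorname{cyc}(D^-\circ D^+)\ge4^{-L}-2L\delta$. Deleting the flipped units removes at most $L\gamma m^L$ closed walks of length $L$. At least $\frac124^{-L}m^L$ remain.

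Each closed walk lies in one strongly connected component. If the largest remaining component has $\xi m$ units, there are at most $m(\xi m)^{L-1}$ such walks. Hence $\xi^{10}\ge2^{-23}$, and $\xi>1/5$. Lemma 1 applies to this component. ∎

## V. LOW FREE ENERGY FORCES INTEGRATION

### A. Bias compresses the world

If a triple is biased, one row and one column of $M$ predict something about the agent's next state. For an accurate agent, they then predict something about the next world state. A stored row $f_a(z^j)$ serves all $m$ neighbors of $z^j$, so these predictions are cheap to store when $2^r\ll n$. A generic world cannot be compressed in this way. This is the origin of the threshold $r\approx\log n$.

To make the argument precise, let $R\subseteq\mathcal X\times\{\pm1\}^m$ be a relation, and write $R(x)$ for the agent states related to $x$. Let $\tilde f$ be any map of $\{\pm1\}^m$ into itself. Call a pair $(x,a)$ *exposed* if there are $z,w\in R(x)$ and $z'\in R(\pi_a(x))$ such that

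1. $\operatorname{dist}(z',f_a(z))\le\gamma m$, and
2. $(H,f_a,z)$ is biased for $H=J$ or for $H=D(\tilde f,w)$.

**Lemma 3.** *There is an absolute constant $C_1$ such that generic worlds have the following property. Let $n\le m\le n+\log n$, let $\tilde f$ and the $f_a$ be arbitrary, and let every element on either side of $R$ have at most $2^{\kappa n}$ partners. Then the number of exposed pairs is at most $C_1(|R|+2^m+d2^m/n)$.*

Appendix A gives the proof. The bound holds for all choices at once, so the agent may be designed after the world is known.

### B. Main necessity theorem

**Theorem 1.** *There are absolute constants $c,C,C'>0$ such that, in a generic world, every agent of Sec. III satisfies*

$$\Pr(\ell\le\lambda\text{ and not }I_t)\le C\left(\frac{2^r}{n}+\sqrt{\frac{2^{r+\lambda}}{d}}\right)\tag{10}$$

*for all $T\ge2$, $1\le t\le T-1$, and $0\le\lambda\le cn$. Consequently,*

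$$\mathbb EF\ge n+\Pr(\text{not }I_t)\,\log\min\{n,d\}-C'.\tag{11}$$

*Proof.* Take $c=\kappa/2$. We may assume $2^r\le n$ and $2^{r+\lambda}\le d$, since Eq. (10) is otherwise trivial. Exponentially small terms can be absorbed into $C/n$. Put

$$\sigma=\min\{n,\sqrt{d/2^{r+\lambda}}\}\ge1.$$

*Step 1: noise.* At most $2^{m+\lambda}$ pairs $(x,z)$ have $P(x|z)\ge2^{-\lambda}$. Each occurs as $(X_T,Z_T)$ with probability at most $2^{-n}\eta^m$. If $1-\eta\ge\gamma/2$, then

$$\Pr(\ell\le\lambda)\le n2^{cn}e^{-\gamma n/2},$$

which is exponentially small. We may therefore assume $1-\eta<\gamma/2$. Except with exponentially small probability, at most $\gamma m$ units are then flipped at each of the steps $t$ and $t+1$.

*Step 2: accuracy at earlier times.* For $0\le v\le T$, let $Q_v(x|z)$ be the true posterior of $X_v$ given $Z_v$. Condition on $Z_v$ and on all later cues and flips, which are independent of $(X_v,Z_v)$. Then $Z_T$ is fixed and $X_T$ is a bijective function of $X_v$. Summing over $X_v$ gives

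$$\mathbb E\,\frac{P(X_T|Z_T)}{Q_v(X_v|Z_v)}\le1.\tag{12}$$

For $v\in\{t-1,t,t+1\}$, let $R_v$ consist of the pairs with $Q_v(x|z)\ge2^{-\lambda}/\sigma$, omitting states $z$ of probability zero. By Markov's inequality,

$$\Pr\big(\ell\le\lambda,\ (X_v,Z_v)\notin R_v\big)\le1/\sigma.$$

Each $z$ has at most $2^\lambda\sigma\le2^{\kappa n}/4$ partners, and $|R_v|\le2^{m+\lambda}\sigma$. Remove from $R_v$ every $x$ with more than $2^{\kappa n}/4$ partners. Since $X_v$ is uniform, the removed states have probability at most $4\cdot2^{r+\lambda}\sigma2^{-\kappa n}$, which is exponentially small.

*Step 3: exposure.* Let $E$ be the event that all three pairs $(X_v,Z_v)$ lie in their relations and that both steps have at most $\gamma m$ flips. Let $E_1$ and $E_2$ be the parts of $E$ on which the first and the second triple of Lemma 2, respectively, is biased. Steps 1 and 2 and Lemma 2 give

$$\Pr(\ell\le\lambda\text{ and not }I_t)\le\Pr(E_1)+\Pr(E_2)+3/\sigma+O(1/n).$$

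Choose a cue $a_*$ with $\Pr(E_2|A_t=a_*)\ge\Pr(E_2)$. Apply Lemma 3 with $\tilde f=f_{a_*}$ and

$$R=R_{t-1}\cup R_t\cup R_{t+1}\cup\{(\pi_{a_*}(x),z):(x,z)\in R_{t-1}\}.$$

On $E_1$, the pair $(X_{t-1},A_t)$ is exposed, with $z=w=Z_{t-1}$ and $z'=Z_t$. This pair is uniformly distributed.

On $E_2\cap\{A_t=a_*\}$, the pair $(X_t,A_{t+1})$ is exposed, with $z=Z_t$, $w=Z_{t-1}$, and $z'=Z_{t+1}$. This pair is uniform given $A_t=a_*$.

Each of $\Pr(E_1)$ and $\Pr(E_2)$ is therefore at most the fraction of exposed pairs, which is at most

$$C_1\left(\frac{5\cdot2^{r+\lambda}\sigma}{d}+\frac{2^r}{n}\right).$$

The definition of $\sigma$ now yields Eq. (10).

*Step 4: the mean.* Let $\mu=\min\{n,d\}$ and $0\le b\le\log\mu$. The event $F-n\le b$ is empty if $b<r$. Otherwise, Eq. (10) with $\lambda=b-r$ gives

$$\Pr(F-n\le b\text{ and not }I_t)\le2C\sqrt{2^b/\mu}.$$

Thus $\Pr(F-n>b)\ge\Pr(\text{not }I_t)-2C\sqrt{2^b/\mu}$. Integrating over $b$ proves Eq. (11) with $C'=4C/\ln2$. ∎

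When $d\ge2^n$, the theorem tolerates large errors. For $r\le\log n-k$, the probability that $I_t$ fails while the inaccuracy is at most $cn$ bits is at most $C2^{-k}+o(1)$.

## VI. THE PRICE OF AVOIDING INTEGRATION

### A. Two accurate agents without integration

**Theorem 2.** *For all sufficiently large $n$, every world and every $T\ge2$ admit the following agents, at any reliability $\eta\in(1/2,1)$.*

*(a) An agent with $r\le\log n+2$ such that, in every episode without flips, $Z_T$ determines $X_T$ and every subsystem has $\varphi_s=0$ at all times $1\le t\le T-1$.*

*(b) An agent with $r\le\log d+2$ for which the same holds for every subsystem of at least two units.*

*Proof.* (a) For $r=\lceil\log n\rceil+1$ we have $2^r\ge n+r+1$. A shortened Hamming code [18] therefore embeds $\mathcal X$ in $\{\pm1\}^{n+r}$ with minimum distance at least three. Start at the codeword of $X_0$. Let $f_a$ decode to a nearest codeword, apply $\pi_a$, and encode the result.

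Without flips, the agent is always at a codeword $z$, where $f_a(z^j)=f_a(z)$ for every $j$. If $|S|\ge2$, choose $j\in S$, label $\{j\}$ by $\rightarrow$, and label $S\setminus\{j\}$ by $\leftarrow$. All cut sets are then $\{j\}$ or empty. The effect distribution is unchanged, so $\varphi_s=0$. If $|S|=1$, the effect kernel does not depend on the unit's own state, so $ii=0$.

(b) Use $n$ data units $x$, a buffer $b$ of $\lceil\log d\rceil$ units, and a clock that alternates between two phases. In the first phase, keep $x$ and write the cue into $b$. In the second, on cue $a$, replace $x$ by $\pi_a(\pi_b(x))$ and clear $b$. Unused buffer values are read as cue 1. Start in the first phase with $x=X_0$. Without flips, the world state is $x$ in the first phase and $\pi_b(x)$ in the second.

If $S$ contains the clock, cutting the clock's inputs changes nothing. If it does not, the clock is part of the background. In the first phase, the effect kernel then has no connections between distinct units. In the second phase, the same is true of the cause kernel. In every case $\varphi_s=0$. ∎

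### B. The sharp price

The least excess free energy at which integration can be avoided is

$$\Delta=\lim_{\zeta\downarrow0}\ \inf\{\mathbb EF-n:\ \Pr(I_t)\le\zeta\text{ for all }1\le t\le T-1\}.$$

For the agents of Theorem 2, the probability of any flip is at most $\chi=mT(1-\eta)$. Let the likelihood put weight $1-\chi$ on the decoded state and spread weight $\chi$ uniformly. As $\eta\to1$, we obtain $\Pr(I_t)\to0$ and $\mathbb EF\to n+r$. Together with Eq. (11), this proves that, in generic worlds,

$$\boxed{\Delta=\log_2\min\{n,d\}+O(1)}\tag{13}$$

uniformly in $d$ and $T$.

## VII. REVISED IIT FOR AGENTS WITH OPTIMAL GATES

Call an agent *exact* if it has $F=n$ almost surely when its flips are switched off. Such an agent has $r=0$. We now evaluate it with the flips present.

**Theorem 3.** *Let $d\ge4^n$. In a generic world, for every exact agent, every $\eta\in(1/2,1)$, and every $1\le t\le T-1$, the whole agent satisfies*

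$$\min\Big\{\frac n{10}\eta^n\log(2\eta),\,-n\log\eta\Big\}\le\varphi_s\le\min\{n\eta^n\log(2\eta),\,-n\log\eta\}\tag{14}$$

*with probability $1-o(1)$ as $n\to\infty$, uniformly in these choices.*

The proof is in Appendix B. Suppose that $\eta^n\ge11(\log n)/n$. Then $-n\log\eta\le\log n$ and $\log(2\eta)\ge1-(\log n)/n$, so both minima in Eq. (14) equal $-n\log\eta$ for large $n$.

The expected free energy used in Ref. [11] is the divergence of the one-step predictive distribution from uniform preferences. For our agents it equals $G_2=n[1-h_2(\eta)]$, where $h_2$ is the binary entropy. Hence, with probability $1-o(1)$,

$$\varphi_s=-n\log h_2^{-1}(1-G_2/n),\tag{15}$$

where the inverse is taken on $[1/2,1]$. Thus $G_2$ determines $\varphi_s$ on this class of agents, although it does not do so on arbitrary networks.

At the lower end of this reliability range, $\varphi_s=\log n-\log\log n-O(1)$. No system of $n$ binary units exceeds this value by more than a constant. Indeed, writing $p=p_e(s_e|s)$, we have $q_e(s_e)\ge2^{-n}p$. Therefore $\varphi_s\le\min\{-\log p,\,np\}$, which implies $\varphi_s2^{\varphi_s}\le n$. By comparison, a noisy single cycle stays below one ibit [11].

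## VIII. DISCUSSION

### A. Relation to previous work

Tanabe concluded that a synthesis of the two frameworks needs counterfactual information [11]. Theorem 1 shows how the task can supply it. A compact agent must share the counterfactual neighbors of its states among many actual states. In a generic world it cannot choose its responses at these shared neighbors so as to cancel the causal cycles.

The theorem also gives a precise form to the argument from economy [6,7]. In a generic world with at least $n$ cues, avoiding integration costs $\log n+O(1)$ units, which is a small overhead. The unintegrated agents of Theorem 2 can be recurrent, so they are consistent with the obstructions to feedforward twins in Ref. [14].

Tegmark used Hamming codes as examples of high integration, measured by static correlations [19]. Under the interventional definition, correcting single errors instead makes $\varphi_s$ vanish at every codeword.

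### B. Limitations and open directions

Theorem 1 gives positivity of $\varphi_s$ for a large subsystem. It gives no useful lower bound on that value and does not identify the subsystem as a complex. All results concern the given units and time step.

The environmental record and the tie convention are needed in the proof of Theorem 1 only on the cause side. Without them, the proof still gives positive effect irreducibility across every partition of the subsystem. We do not claim the two-sided statement in that setting, or for state-dependent reliabilities.

The uniform prior converts spare units into free energy in Eqs. (11) and (13). Equation (10) does not involve the prior. Finally, generic worlds and arbitrary gates have exponentially long descriptions. The price for structured worlds, or for gates of bounded fan-in, remains open.

## IX. CONCLUSIONS

Under the assumptions of Secs. II and III, low free energy in a generic world forces positive revised system integrated information, whatever code the agent uses. The excess free energy needed to escape this conclusion is $\log_2\min\{n,d\}$ bits, up to an additive constant. An agent can escape either by correcting single errors or by postponing every second update, and no other design is cheaper by more than a constant.

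## APPENDIX A: PROOF OF THE COMPRESSION LEMMA

The argument combines incompressibility of random permutations, as used in cryptography [20], with row and column sampling, as used in matrix approximation [21].

We use Hoeffding's inequality [22] in the following form. The mean of $k$ independent $[0,1]$-valued variables, or of $k$ draws without replacement from a population in $[0,1]$, deviates from its expectation by at least $v$ with probability at most $2e^{-2kv^2}$.

### 1. Sampling a sketch

Fix the world and the data in Lemma 3. For each exposed pair, fix witnesses $z,w,z',H$. Call $(j,k)$ good if it passes the threshold in the definition of bias. At least $\delta m/2$ values of $k$ each have at least $\delta m/2$ good values of $j$.

Choose one uniform unit $k$ and, independently, a list $\Omega$ of $\lceil2^m/m\rceil$ independent uniform agent states. Say that the exposed pair is *caught* if $z^j\in\Omega$ for some $j$ with $(j,k)$ good. This has probability at least

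$$(\delta/2)(1-e^{-\delta/2})\ge\delta^2/8.$$

Some choice of $(k,\Omega)$ therefore catches a fraction at least $\delta^2/8$ of the exposed pairs.

A *sketch* consists of $m,R,\tilde f,k,\Omega$ and, for every cue $a$, two tables. The first gives $f_a$ on $\Omega$, and the second gives the $k$th coordinate of $f_a$ on all states. For given $m$ and $\nu=|R|$, there are at most $2^{b}$ sketches, where

$$b=3n\nu+2n2^m+6d2^m.\tag{A1}$$

Indeed, $R$ takes at most $3n\nu$ bits and $\tilde f$ at most $2n2^m$ bits. The pair $(k,\Omega)$ takes at most $3\cdot2^m$ bits, as do the two tables for each cue.

### 2. Candidate sets

If $z^j\in\Omega$, the sketch determines row $j$ and column $k$ of the matrix $M$ for $(f_a,z)$. It therefore determines $\tau^{jke}$ for $H=J$ and for $H=D(\tilde f,w)$.

Let $B(x,a)$ be the set of world states $x'$ having a partner $z'\in R(x')$ with

$$|\langle z',\tau^{jke}\rangle|\ge\delta m/2\tag{A2}$$

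for some $z,w\in R(x)$, some $j$ with $z^j\in\Omega$, some $e$, and one of the two choices of $H$. This set depends only on the sketch.

Changing $\gamma m$ coordinates changes the inner product by at most $2\gamma m=\delta m/2$. Every caught pair thus has $\pi_a(x)\in B(x,a)$.

For a fixed test vector, at most $2\cdot2^me^{-\delta^2m/8}\le2\cdot2^{m-5\kappa n}$ states $z'$ satisfy Eq. (A2). There are at most $4m2^{2\kappa n}$ test vectors, and each $z'$ has at most $2^{\kappa n}$ partners. Since $2^m\le nN$,

$$|B(x,a)|\le8mnN2^{-2\kappa n}\le N2^{-\kappa n}/e\tag{A3}$$

for large $n$.

### 3. Counting worlds

Now fix a sketch and draw the permutations independently and uniformly. We have $N(N-1)\cdots(N-q+1)\ge(N/e)^q$ for $q\le N$. By Eq. (A3), any $q$ specified pairs all satisfy $\pi_a(x)\in B(x,a)$ with probability at most $2^{-\kappa nq}$. There are at most $2^{dN}$ sets of pairs. Take

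$$q=\left\lceil\frac{b+\nu+3dN}{\kappa n}\right\rceil.$$

The probability that some sketch has $q$ such pairs is at most

$$\sum_m\sum_{\nu\ge0}2^{b+dN-\kappa nq}\le2(1+\log n)2^{-2dN}\le2^{-n}.$$

In every other world, the number of exposed pairs is less than $8q/\delta^2$. By Eq. (A1), this is $O(\nu+2^m+d2^m/n)$. ∎

## APPENDIX B: MINIMUM-INFORMATION PARTITION OF AN EXACT AGENT

### 1. Reduction to random permutations

Switch off the flips of an exact agent. Equation (12) gives $Q_v(X_v|Z_v)=1$ almost surely. Since $X_v$ is uniform and $m=n$, we have $Z_v=U_v(X_v)$ for a bijection $U_v$. In particular,

$$f_a=U_1\pi_aU_0^{-1}.\tag{B1}$$

With the flips restored, $Z_t$ remains uniform and independent of the cues. The specified states of the whole agent are $f_{A_{t+1}}(Z_t)$ and $f_{A_t}^{-1}(Z_t)$. Both selectivities equal $\eta^n$, and both unconstrained probabilities equal $2^{-n}$. With $\omega=\log(2\eta)$,

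$$ii=\min\{n\eta^n\omega,\,-n\log\eta\}.$$

This proves the upper bound in Eq. (14). By Eq. (6), each irreducibility equals $\eta^n\Lambda(\theta)$, evaluated at $(f_{A_{t+1}},Z_t)$ for the effect and at $(f_{A_t},f_{A_t}^{-1}(Z_t))$ for the cause. In both cases the cue and the state form a uniform pair.

### 2. Regular states

Call a set of units *long* if it has at least $12\log n$ elements, and *short* otherwise. Call $(f,z)$ *regular* if:

(i) $|\beta_i(K)-1/2|\le n^{-3}$ for every unit $i$ and every long $K$;

(ii) $\operatorname{dist}(f(z'),f(z))\ge0.4n$ whenever $0<\operatorname{dist}(z',z)<12\log n$;

(iii) some unit $j$ has $D_{ji}=0$ for at least $n/2$ units $i\ne j$.

For fixed $z$ and a uniform permutation $f$, these conditions hold with probability $1-o(1)$. For (i), each of at most $n2^n$ conditions fails with probability $e^{-\Omega(n^6)}$, by Hoeffding's inequality without replacement. For (ii), each of $n^{O(\log n)}$ conditions fails with probability $O(e^{-n/50})$. For (iii), the values $f(z),f(z^1),\dots,f(z^n)$ are within $o(1)$ in total variation of independent uniform states. For independent states, the $n$ choices of $j$ succeed independently, each with probability at least $1/3$.

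For fixed $U_0,U_1$, the maps in Eq. (B1) are independent uniform permutations. The fraction of irregular pairs $(a,z)$ exceeds its mean by $1/n$ with probability at most $2e^{-2d/n^2}$. There are at most $2^{2nN}$ choices of $(U_0,U_1)$, and $d\ge N^2$. A union bound shows that, in a generic world, this fraction is $o(1)$ for every exact agent.

### 3. The minimizing partition has large loss

Fix a regular pair. We show that every minimizer of $\Lambda/\sum_i|K_i|$ has $\Lambda\ge n\omega/10$.

Since $\omega=-\log(1-\rho/2)$, we have $\rho/2\le\omega\le\rho$. By (i), a unit with a long cut set contributes $[1+O(n^{-3})]\omega$ to $\Lambda$, uniformly in $\eta$. A partition whose cut sets are all long or empty therefore has ratio at least

$$[1-O(n^{-3})]\frac{\omega}{n-1}.\tag{B2}$$

Take $j$ as in (iii), and a set $B_0$ of $\lceil n/2\rceil$ other units insensitive to it. Label $\{j\}$ and $B_0$ by $\rightarrow$, and make the remaining $k$ units $\leftarrow$ singletons. The loss is $[1+O(n^{-3})](k+1)\omega$. The denominator is $2|B_0|+k(n-1)\ge(k+1)(n-1)+1$. The ratio is thus at most

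$$[1+O(n^{-3})](1-n^{-2})\frac{\omega}{n-1},$$

which is below Eq. (B2) for large $n$. Every minimizer therefore has a short nonempty cut set.

Suppose that a minimizer has $\Lambda<n\omega/10$. Then fewer than $n/9$ units have long cut sets. We claim that some block $B$ with a short nonempty cut set $K$ has at least $0.85n$ units. This is immediate if a $\leftarrow$ or $\leftrightarrow$ block has a short cut set. Otherwise, take a $\rightarrow$ block $B$ with a short nonempty cut set $K$. Every unit outside $B\cup K$ lies in a $\leftarrow$ block and has a long cut set. Hence $|B|\ge8n/9-12\log n\ge0.85n$.

By (ii), every state other than $z$ that agrees with $z$ outside $K$ changes at least $n/4$ outputs in $B$. These states make up at least half of the subcube, so $\sum_{i\in B}\beta_i(K)\ge n/8$. Equation (6) then gives $\Lambda\ge\rho n/8\ge n\omega/8$, a contradiction.

With probability $1-o(1)$, both the cause pair and the effect pair are regular. The MIP minimizes the normalized loss on whichever side attains $\min\{\varphi_c,\varphi_e\}$ at that partition. This minimum is therefore at least $n\eta^n\omega/10$, which proves Eq. (14). ∎
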